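# Scale selection in delayed rejection MCMC methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A delayed rejection algorithm is never worse than its first stage. We ask whether it is also as good as its later stages. We consider the algorithm that tries $K$ candidates along a common random direction, shrinking the step by a factor $\theta$ after each rejection, and we measure efficiency per iteration by Dirichlet forms. With Gaussian increments the answer is negative, even for two stages and a log-concave target. Suppose instead that the increment is multiplied by an independent uniform variable. The two-step algorithm is then at least $1/9$ as efficient as the Metropolis algorithm at either scale, for every target and dimension. For $K$ steps and log-concave targets there is a sharp threshold. If $\theta<1/2$, the efficiency relative to the best of the $K$ scales is bounded below by a constant depending only on $\theta$. If $\theta\ge1/2$, its worst-case value is exactly $\theta^{K-1}$, which the first stage achieves alone. Over all targets, the worst-case value decays exponentially in $K$ for every $\theta$. For $\theta<1/2$, a variant keeps the constant guarantee on all targets with convex level sets, using $\log_2K+O(1)$ density evaluations per iteration.

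**AMS 2000 subject classifications:** Primary 65C40; secondary 60J05.

**Keywords and phrases:** Random walk Metropolis, Dirichlet form, spectral gap, log-concavity, hit-and-run.

## 1. Delayed rejection and the choice of scale

Markov chain Monte Carlo (MCMC) methods estimate expectations under a density $\pi$ on $\mathbb R^T$ by running a chain that leaves $\pi$ invariant. The simplest example is the random walk Metropolis algorithm. Given a symmetric random vector $Z\neq0$ and a scale $s>0$, its kernel $M_s$ moves from $x$ to $x+sZ$ with probability $1\wedge\pi(x+sZ)/\pi(x)$. Its performance depends heavily on $s$, and the best value is seldom known.

Reversible kernels $P$ can be compared through their Dirichlet forms and (right) spectral gaps,
$$
\mathcal E_P(g)=\frac12\iint\pi(dx)P(x,dy)\{g(y)-g(x)\}^2,\qquad
\mathrm{Gap}(P)=\inf_{g\in L^2(\pi)}\frac{\mathcal E_P(g)}{\mathrm{Var}_\pi(g)} .
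$$
We abbreviate $\mathcal E_{M_s}$ to $\mathcal E_s$. Inequalities between forms are meant for all $g\in L^2(\pi)$. If $\mathcal E_Q\ge c\,\mathcal E_P$, then $\mathrm{Gap}(Q)\ge c\,\mathrm{Gap}(P)$, and the asymptotic variances of ergodic averages satisfy
$$
\mathrm{var}(g,Q)+\mathrm{Var}_\pi(g)\le c^{-1}\{\mathrm{var}(g,P)+\mathrm{Var}_\pi(g)\}.
$$

Delayed rejection (Tierney and Mira (1999); Green and Mira (2001)) follows a rejected candidate with further ones in the same iteration. It is commonly used to try a large step first and smaller ones afterwards; see Haario *et al.* (2006) and Modi, Barnett and Carpenter (2024). Bédard, Douc and Moulines (2014) showed that, for high-dimensional product targets, an independent second candidate becomes useless, while a second candidate on the line of the first one remains useful. They also recall the two usual arguments for the method: a later stage protects against a poor first stage, and the algorithm finds the appropriate scale locally.

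These arguments amount to the claim that *delayed rejection is about as good as the best of its stages*. To our knowledge this claim has not been examined, and it is not automatic. If the first candidate is drawn from $\pi$ conditioned on a set, a chain started in that set always accepts it and never leaves, whatever the second stage may be.

The available general results concern other comparisons. The ordering of Peskun (1973) and Tierney (1998) shows that delayed rejection dominates its first stage. Theorem 1 of Pozza and Zanella (2025) bounds its Dirichlet form from above by the sum of those of the corresponding Metropolis algorithms. Rudolf and Ullrich (2018) compare the Metropolis algorithm with hit-and-run and slice samplers, which sample exactly on lines or level sets. Sherlock and Lee (2022) study an inheritance question for delayed acceptance.

In this paper we determine when the claim holds for candidates on a common line with geometrically decreasing scales. Section 2 defines the algorithm and treats two steps. Section 3 treats $K$ steps and establishes the threshold at $\theta=1/2$ (Theorems 3 and 5). Section 4 presents a cheaper variant, and Section 5 contains a discussion. Proofs are given in the appendices.

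## 2. The two-step algorithm with common proposal

We define the algorithm for any number $K$ of stages. Fix $\ell_1>0$ and $0<\theta<1$, and let $\ell_j=\ell_1\theta^{j-1}$. Set $r_1(x,z)=\pi(x)$ and
$$
F_j(x,z)=r_j(x,z)\wedge r_j(x+\ell_jz,-z),\qquad r_{j+1}=r_j-F_j. \tag{1}
$$

**Algorithm 1** (Delayed rejection with common proposal).

(a) *Given the current state $x$, draw $Z$.*

(b) *For $j=1,\dots,K$, accept $x+\ell_jZ$ with probability $F_j(x,Z)/r_j(x,Z)$, stopping at the first acceptance.*

(c) *If all candidates are rejected, stay at $x$.*

Denote the kernel by $Q$. For $K=2$ and Gaussian $Z$, this is Algorithm 4 of Bédard, Douc and Moulines (2014) with $0<\ell_2<\ell_1$. The recursion (1) is the standard extension to further stages (Andrieu, Lee and Livingstone (2020); Modi, Barnett and Carpenter (2024)).

Given $Z=z$, stage $j$ is reached with probability $r_j/\pi(x)$, and the chain moves at that stage with probability $F_j/\pi(x)$. Since $F_j$ is invariant under the measure-preserving involution $(x,z)\mapsto(x+\ell_jz,-z)$, the kernel is reversible, and
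$$
\mathcal E_Q=\sum_{j=1}^K\mathcal D_j,\qquad
\mathcal D_j(g)=\frac12\,\mathbb E\int F_j(x,Z)\{g(x+\ell_jZ)-g(x)\}^2dx. \tag{2}
$$
Note that $\mathcal D_1=\mathcal E_{\ell_1}$. Our positive results require the length of the increment to be spread out.

(**A1**) $Z=\xi V$, where $\xi$ is uniform on $(-1,1)$ and independent of a random vector $V\ne0$.

The law of $V$ is arbitrary. It may be Gaussian, uniform on the sphere, or carried by the coordinate axes. Comparing the densities of $s\xi$ and $s'\xi$ gives, under (A1),
$$
\mathcal E_s\le(s'/s)\,\mathcal E_{s'},\qquad 0<s\le s'. \tag{3}
$$
The Peskun ordering therefore yields $\mathcal E_Q\ge\theta^{j-1}\mathcal E_{\ell_j}$. This says little when the first scale is much too large. With two stages, the dependence on $\theta$ can be removed.

**Theorem 1.** *Let $K=2$. For every target and every symmetric $Z$,*
$$
\mathcal E_{\ell_2}\le\mathcal D_2+4\,\mathcal E_{\ell_1}+4\,\mathcal E_{\ell_1-\ell_2}.
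$$
*Under (A1), it follows that $\mathcal E_Q\ge\frac19\max(\mathcal E_{\ell_1},\mathcal E_{\ell_2})$.*

The inequality involves a third scale, $\ell_1-\ell_2$, which the algorithm never uses. Under (A1) it is covered by the first stage. A high-dimensional Gaussian vector has an almost deterministic length, and the conclusion can then fail badly.

**Proposition 2.** *Let $R=T^{1/3}$ and consider the log-concave target $\pi(x)\propto\exp\{-\frac12(|x|^2-R^2)_+\}$. Take $K=2$, $Z\sim\mathcal N(0,\mathrm I_T/T)$, $\ell_1=R+\frac12$ and $\ell_2=1$. For a universal $c>0$,*
$$
\mathrm{Gap}(M_{\ell_2})\ge c/T,\qquad\mathrm{Gap}(Q)\le3\exp(-T^{1/3}/512).
$$
*If $Z$ is replaced by $\xi Z$ as in (A1), then $\mathrm{Gap}(Q)\ge c/T$.*

Both results are proved in Appendix A.

## 3. The $K$-step algorithm with common proposal

When the right scale is unknown, one would like to use many stages and have a guarantee that does not depend on their number. For a class $\mathcal C$ of targets, let $\mathrm{eff}_K(\theta;\mathcal C)$ be the largest $c$ such that
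$$
\mathcal E_Q\ge c\max_{j\le K}\mathcal E_{\ell_j}
$$
for all dimensions, all $\pi\in\mathcal C$, all $\ell_1$ and all increments satisfying (A1). We first consider the following class.

(**A2**) The target density is log-concave.

To express a local choice of scale, we allow more competitors than the $M_{\ell_j}$. A *selection rule* is a kernel $P=\mathbb E[P_V]$, where each $P_v$ is $\pi$-reversible and
$$
P_v(x,B)\le\sum_{j=1}^K\mathbb P(x+\ell_j\xi v\in B),\qquad x\notin B. \tag{4}
$$
This covers every way of choosing among the $K$ candidates that is reversible given $V$, even with complete knowledge of $\pi$. Each $M_{\ell_j}$ is a selection rule. So is the algorithm that picks $j$ with arbitrary probabilities $p_j(x,v)$ and accepts $y=x+\ell_j\xi v$ with probability $1\wedge\pi(y)p_j(y,v)/\{\pi(x)p_j(x,v)\}$.

**Theorem 3.** *Assume (A1) and (A2), and let $\theta<1/2$. There is $c(\theta)>0$, depending only on $\theta$, such that*
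$$
\mathcal E_Q\ge c(\theta)\,\mathcal E_P\quad\text{for every selection rule }P.
$$
*In particular, $\mathrm{eff}_K(\theta;\text{log-concave})\ge c(\theta)$ for all $K$.*

Let $H$ be the kernel that draws $V$ and then samples exactly from $\pi$ restricted to the line $x+\mathbb RV$. This is hit-and-run when $V$ is uniform on the sphere, and the random scan Gibbs sampler when $V$ is a random coordinate vector.

**Corollary 4.** *In the setting of Theorem 3, suppose that $|V|=1$ and $m\mathrm I_T\le-\nabla^2\ln\pi\le L\mathrm I_T$ with $m>0$. If $\ell_1\ge3/\sqrt m$ and $\ell_K\le2/\sqrt L$, then*
$$
c(\theta)\,\mathcal E_H\le\mathcal E_Q\le2\,\mathcal E_H .
$$

The proofs are in Appendix B. One might expect a finer sequence of scales to do at least as well. The next result shows that halving the step is already too slow.

**Theorem 5.** *Let $\theta\ge1/2$.*

(i) *Suppose that $\pi$ is even and nonincreasing along rays from the origin. For any symmetric $Z$ and any $K$, no candidate other than the first is ever accepted from $x=0$.*

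(ii) $\mathrm{eff}_K(\theta;\text{log-concave})=\mathrm{eff}_K(\theta;\text{all})=\theta^{K-1}$.

The proof is in Appendix C. The mechanism is easiest to see for $\theta=1/2$. A delayed move from $0$ to $y$ must be balanced by a delayed move from $y$ to $0$. On the way back, the algorithm tries the mirror image $-y$ just before it tries $0$, and accepts it.

**Remark 1.** Let $\pi$ and $Z$ both be standard Gaussian, with $\ell_1=1$ and $\theta=1/2$. Part (i) and Lemma 9 give $\mathrm{Gap}(Q)\le2^{-T/2}$ for every $K$. Yet Theorem 1 of Andrieu *et al.* (2024) gives $\mathrm{Gap}(M_s)\ge c\,s^2\mathrm e^{-2Ts^2}$ for this target. One of the stages, run alone, thus has a gap of at least $c/T$ once $K\ge1+\frac12\log_2T$.

Theorem 1 needed no assumption on the target. With many stages, some assumption is necessary.

**Theorem 6.** *For every $\theta<1/2$, there are constants $C,a>0$ such that, for all $K$,*
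$$
13^{-(K-1)}\le\mathrm{eff}_K(\theta;\text{all})\le C\mathrm e^{-aK}.
$$
*The upper bound already holds in dimension one, for the indicator function of a set of probability $1/2$.*

The proof is in Appendix D. Choosing one of the $K$ scales uniformly at random has efficiency at least $1/K$ on every target. On multimodal targets, Algorithm 1 can therefore be exponentially worse than this simple mixture.

## 4. The $K$-step algorithm with common level

An iteration of Algorithm 1 may require $2^K-1$ evaluations of $\pi$. The guarantees above also hold for a cheaper rule, which uses a level variable and a reversibility check in the manner of Neal (2003). Related step-size searches appear in Biron-Lattes *et al.* (2024).

**Algorithm 2** (Delayed rejection with common level).

(a) *Given $x$, draw $Z$ and a level $h$ uniform on $(0,\pi(x))$.*

(b) *Find the first $j\le K$ such that $y=x+\ell_jZ$ satisfies $\pi(y)>h$. If there is none, stay at $x$.*

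(c) *Move to $y$ if $\pi(y-\ell_iZ)\le h$ for all $i<j$. Otherwise stay at $x$.*

**Theorem 7.** *The kernel $\tilde Q$ of Algorithm 2 is $\pi$-reversible. Assume (A1) and let $\theta<1/2$.*

(i) *If all the sets $\{\pi>h\}$ are convex, then $\mathcal E_{\tilde Q}\ge c(\theta)\max_{j\le K}\mathcal E_{\ell_j}$. Moreover, an iteration can be carried out with at most $\lceil\log_2(K+1)\rceil+1$ new evaluations of $\pi$.*

(ii) *Under (A2), Theorem 3 and Corollary 4 hold for $\tilde Q$.*

The proof is in Appendix E. Part (i) covers heavy-tailed targets such as multivariate Student distributions.

In the setting of Corollary 4, with $m$ and $L$ known, $K=O(\ln(2L/m))$ stages suffice. An exact Gibbs or hit-and-run step can then be replaced, at a constant loss of efficiency, by $\log_2\ln(2L/m)+O(1)$ density evaluations. The double logarithm comes from a bisection over scales, as in the one-dimensional sampler of Chewi *et al.* (2022). That sampler is given the location of the mode, which Algorithm 2 does not need.

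## 5. Discussion

The claim that delayed rejection finds the right scale is correct for log-concave targets, provided that the length of the increment is randomized and that each rejection shrinks the step by a factor larger than two. Proposition 2 and Theorem 5 show that neither condition can simply be dropped. Both are easy to meet in practice.

Our log-concave counterexamples rest on small neighbourhoods of the mode. They concern the spectral gap, worst-case test functions, and chains started at the mode. They do not contradict the diffusion limits of Bédard, Douc and Moulines (2014), which describe typical states of product targets.

We have not optimized the constants, and the value of $c(\theta)$ produced by the proof is far too small to guide tuning. We do not know the best $\theta$, nor the exact exponential rate in Theorem 6. It would also be interesting to know whether a similar threshold exists for Hamiltonian proposals.

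## Appendix A: General comparisons and the two-step algorithm

Iterating (1) gives
$$
r_j(x,z)=\Big[\pi(x)-\sum_{i<j}r_i(x+\ell_iz,-z)\Big]_+\ \ge\ \pi(x)-\sum_{i<j}\pi(x+\ell_iz). \tag{A.1}
$$
Hence, with $y=x+\ell_jz$,
$$
F_j(x,z)\ge\Big[\pi(x)\wedge\pi(y)-\sum_{i<j}\{\pi(x+\ell_iz)+\pi(y-\ell_iz)\}\Big]_+. \tag{A.2}
$$
All our lower bounds on $\mathcal E_Q$ use only (2) and (A.2). They are comparisons along paths, in the spirit of Diaconis and Saloff-Coste (1993).

**Lemma 8.** *For every target and every symmetric $Z$,*
$$
\mathcal E_{\ell_j}\le\mathcal D_j+4\sum_{i<j}\big(\mathcal E_{\ell_i}+\mathcal E_{\ell_i-\ell_j}\big).
$$

*Proof.* Put $t=\pi(x)\wedge\pi(y)$. By (A.2),
$$
t\le F_j(x,z)+\sum_{i<j}\{t\wedge\pi(x+\ell_iz)+t\wedge\pi(y-\ell_iz)\}.
$$
Multiply by $\frac12\{g(y)-g(x)\}^2$ and integrate over $x$ and $z$. The involution $(x,z)\mapsto(y,-z)$ exchanges the two terms of index $i$, so they contribute equally. With $u=x+\ell_iz=y+(\ell_i-\ell_j)z$,
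$$
\begin{aligned}
\{t\wedge\pi(u)\}\{g(y)-g(x)\}^2\le{}&2\{\pi(x)\wedge\pi(u)\}\{g(u)-g(x)\}^2\\
&+2\{\pi(y)\wedge\pi(u)\}\{g(u)-g(y)\}^2 .
\end{aligned}
$$
The right side integrates to $4\mathcal E_{\ell_i}(g)+4\mathcal E_{\ell_i-\ell_j}(g)$. ∎

**Lemma 9.** *Suppose that $\pi$ is positive and continuous at $0$, and that for each $s\ne0$ it is almost surely continuous at $sZ$. Let $P$ be $Q$ or some $M_s$, and let $B$ be a ball shrinking to its centre $0$. Then $\mathcal E_P(\mathbb 1_B)/\pi(B)\to P(0,\{0\}^c)$. In particular, $\mathrm{Gap}(P)\le P(0,\{0\}^c)$.*

*Proof.* We have $\mathcal E_P(\mathbb 1_B)=\int_B\pi(x)P(x,B^c)dx$. Each $F_j(x,z)$ is a continuous function of finitely many values $\pi(x+sz)$, and $F_j\le\pi(x)$. The claim follows by dominated convergence. ∎

*Proof of Theorem 1.* The first assertion is Lemma 8. If $\theta\ge1/9$, then (3) gives $\mathcal E_{\ell_2}\le9\mathcal D_1$. Otherwise (3) gives $\mathcal E_{\ell_1-\ell_2}\le\frac98\mathcal D_1$, so that $\mathcal E_{\ell_2}\le\mathcal D_2+\frac{17}2\mathcal D_1$. ∎

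*Proof of Proposition 2.* Write $U(x)=\frac12(|x|^2-R^2)_+$ and start from $0$. By the chi-square tail bound, the event $\big||Z|-1\big|\le1/(8R)$ fails with probability at most $2\mathrm e^{-T/(512R^2)}=2\mathrm e^{-R/512}$.

On this event $|\ell_1Z|\ge R+\frac14$, so the first candidate is accepted with probability at most $\mathrm e^{-R/4}$. Also $|\ell_2Z-\ell_1Z|<R$, so $\pi$ is maximal at that point. Hence $r_2(\ell_2Z,-Z)=0$ and the second candidate is rejected. Lemma 9 gives the bound on $\mathrm{Gap}(Q)$.

For the lower bounds we use the following results of Andrieu *et al.* (2024, Section 1.1, Corollary 16 and Lemma 5).

- If a Metropolis kernel $M$ with proposal $q$ accepts with probability at least $\alpha_0$ from every state, then $\|M(x,\cdot)-M(y,\cdot)\|_{\rm TV}\le\|q(x,\cdot)-q(y,\cdot)\|_{\rm TV}+1-\alpha_0$.
- If the left side is at most $1-\varepsilon$ whenever $|x-y|\le\delta$, and $\pi$ has Cheeger constant $\psi$, then $\mathrm{Gap}(M)\ge\frac12\{\frac\varepsilon4\min(1,\delta\psi/2)\}^2$.

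Let $s\in[\frac12,1]$. The event $\langle x,Z\rangle\le0$ has probability at least $\frac12$ and is independent of $|Z|$. On it, $U(x+sZ)-U(x)\le|Z|^2/2$. By Jensen's inequality we may take $\alpha_0=\mathrm e^{-1/2}/2$. The proposals from $x$ and $y$ are within $\sqrt T|x-y|$ in total variation, so we may take $\varepsilon=\alpha_0/2$ and $\delta=\varepsilon/\sqrt T$.

A spherically symmetric log-concave law has Poincaré constant at most a universal multiple of $\mathbb E|X|^2/T$ (Bobkov (2003)). For a log-concave law, $\psi^{-2}$ is at most a universal multiple of the Poincaré constant (Ledoux (2004)). Here $\mathbb E\langle X,\nabla U(X)\rangle=T$ gives $\mathbb E|X|^2\le R^2+T\le2T$, so $\psi$ is bounded below.

Thus $\mathrm{Gap}(M_s)\ge c/T$ for all $s\in[\frac12,1]$. Averaging over $s=|\xi|$ and applying Theorem 1 proves the last assertion. ∎

## Appendix B: Proof of Theorem 3 and Corollary 4

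Condition on $V=v$ and decompose $\mathbb R^T$ into lines parallel to $v$. All the kernels considered preserve these lines and are reversible on almost every one of them. Their Dirichlet forms are the integrals of the forms on the lines. It therefore suffices to treat a log-concave probability density $f$ on $\mathbb R$, with $Z=\xi$.

Put $b=1/\theta>2$. Choose $\delta\in(0,\frac13)$ and then $A\ge1$ such that
$$
\lambda:=(b-1)(1-3\delta)>1,\qquad 2\sum_{p\ge1}\mathrm e^{-p\lambda A}\le\tfrac12\mathrm e^{-A}. \tag{B.1}
$$
This is where $\theta<1/2$ is needed. Below, $c$ and $C$ depend only on $\theta$.

### B.1. Geometry of the density

Let $\sigma=1/\sup f$. For $x$ in the interior of the support, define
$$
w(x)=\int1\wedge\frac{f(u)}{f(x)}\,du\ \ge\sigma,\qquad\omega(x)=1\wedge\frac{w(x)}{\ell_K}.
$$
The point $x$ splits the interval $\{f\ge\mathrm e^{-A}f(x)\}$ into two parts. Call the longer one the *long side* of $x$, and let $l(x)$ be its length. Concavity of $\ln f$ gives
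$$
f(x+h)\le f(x)\,\mathrm e^{-A|h|/l(x)},\qquad|h|>l(x). \tag{B.2}
$$
Consequently $\mathrm e^{-A}l(x)\le w(x)\le3l(x)$. If $f(y)\ge\mathrm e^{-\Delta}f(x)$ with $\Delta\ge0$, then (B.2) also gives
$$
w(y)\le2l(x)+\int1\wedge\mathrm e^{\Delta-|h|/l(x)}dh=2(\Delta+2)\,l(x),
$$
and hence
$$
\omega(y)\le C(1+\Delta)\,\omega(x). \tag{B.3}
$$

Let $\Pi$ be the distribution function of $f$, and let $\tau=\ln\{\Pi/(1-\Pi)\}$. The function $J=f\circ\Pi^{-1}$ is positive on $(0,1)$. It is concave because its derivative is $(\ln f)'\circ\Pi^{-1}$; see also Bobkov (1996). Thus
$$
\frac{1-p'}{1-p}\le\frac{J(p')}{J(p)}\le\frac{p'}p,\qquad p<p'.
$$
In particular $J(p)\ge p(1-p)\sup J$, which means that $\tau'\ge1/\sigma$. We obtain
$$
|\ln f(x)-\ln f(y)|\le|\tau(x)-\tau(y)|,\qquad|x-y|\le\sigma|\tau(x)-\tau(y)|. \tag{B.4}
$$

### B.2. The case $\sigma\le\ell_1$

We prove the weighted Poincaré inequality
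$$
\inf_{a\in\mathbb R}\int\omega\,(g-a)^2f\le C\,\mathcal E_Q(g). \tag{B.5}
$$
By (2), $\mathcal E_Q(g)=\frac12\iint k(y,u)\{g(y)-g(u)\}^2dy\,du$, where
$$
k(y,u)=\sum_{j:\,\ell_j>|u-y|}\frac1{2\ell_j}F_j\Big(y,\frac{u-y}{\ell_j}\Big).
$$
Let $\epsilon=\delta/3$, and for $n\in\mathbb Z$ put $x_n=\tau^{-1}(n\epsilon)$, $B_n=(x_{n-1},x_{n+1})$ and $\omega_n=\omega(x_n)$. By (B.4), every $y\in B_n$ satisfies
$$
|y-x_n|\le\epsilon\sigma\le\delta\,l(x_n),\qquad\mathrm e^{-1}\le f(y)/f(x_n)\le\mathrm e .
$$

*Step 1: the points of $B_n$ have a common destination.* We find an interval $I_n$ such that
$$
k(y,u)\ge c\,\omega_nf(y)/|I_n|,\qquad y\in B_n,\ u\in I_n. \tag{B.6}
$$
Write $x=x_n$ and $l=l(x)$. By symmetry, assume that the long side is $(x,x+l)$. For $u$ in it and $y\in B_n$, we have $f(y)\wedge f(u)\ge\mathrm e^{-A}f(x)$.

If $2l>\ell_1$, take $I_n=(x,x+\ell_1/2)$. Then $|u-y|<\ell_1$, and the first stage alone gives $k(y,u)\ge\mathrm e^{-A}f(x)/(2\ell_1)$. This implies (B.6).

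If $2l\le\ell_1$, take $I_n=(x+(1-\delta)l,\,x+l)$, so that $d=u-y$ lies in $((1-2\delta)l,2l)$. Let $j\le K$ be the last stage with $\ell_j\ge2l$. Then $\ell_j\le\max(\ell_K,2bl)$. The points appearing in the sum in (A.2) are $y+b^pd$ and $y-(b^p-1)d$, for $1\le p<j$. Their distance from $x$ is at least
$$
(b^p-1)d-\delta l\ \ge\ (b^p-1)(1-3\delta)l\ \ge\ p\lambda l .
$$
By (B.2) and (B.1), the values of $f$ at these points sum to at most $\frac12\mathrm e^{-A}f(x)$. Hence $k(y,u)\ge\mathrm e^{-A}f(x)/(4\ell_j)$. Since
$$
|I_n|/\ell_j\ge\delta\min\{l/\ell_K,\,1/(2b)\}\ge c\,\omega_n,
$$
(B.6) follows.

*Step 2: local variances.* Let $g_n$ be the $f$-mean of $g$ on $B_n$, and let $S_n=\int_{B_n}(g-g_n)^2f$. For each $u$ we have $\int_{B_n}\{g(y)-g(u)\}^2f(y)dy\ge S_n$. Each $y$ belongs to at most two of the $B_n$, so (B.6) gives
$$
\sum_n\omega_nS_n\le C\,\mathcal E_Q(g). \tag{B.7}
$$

*Step 3: linking the intervals.* Under $f$, the variable $\tau$ has the logistic law. The masses of $B_n$ and $B_n\cap B_{n-1}$ are thus comparable to $\mathrm e^{-\epsilon|n|}$. By (B.3) and (B.4), $\omega$ is comparable to $\omega_n$ on the closure of $B_n$. Put $\mu_n=\omega_n\mathrm e^{-\epsilon|n|}$. Integrating $(g_n-g_{n-1})^2\le2(g-g_n)^2+2(g-g_{n-1})^2$ over $B_n\cap B_{n-1}$ yields
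$$
\mu_n(g_n-g_{n-1})^2\le C(\omega_nS_n+\omega_{n-1}S_{n-1}).
$$
For $0\le i\le n$, (B.3) and (B.4) give $\mu_n\le C\mathrm e^{-\epsilon(n-i)/2}\mu_i$. Therefore
$$
\sqrt{\mu_n}\,|g_n-g_0|\le C\sum_{i=1}^n\mathrm e^{-\epsilon(n-i)/4}\sqrt{\mu_i}\,|g_i-g_{i-1}|.
$$
Young's convolution inequality, with the same argument for $n<0$, gives $\sum_n\mu_n(g_n-g_0)^2\le C\sum_n\omega_nS_n$. Finally,
$$
\int\omega\,(g-g_0)^2f\le C\sum_n\{\omega_nS_n+\mu_n(g_n-g_0)^2\},
$$
and (B.5) follows from (B.7).

*Step 4: comparison with $P$.* By (4), the off-diagonal part of $f(x)dx\,P(x,dy)$ has a density bounded by $f(x)\sum_j(2\ell_j)^{-1}\le f(x)/\ell_K$. This density is symmetric, so it is also bounded by $\{f(x)\wedge f(y)\}/\ell_K$. Thus $P(x,\{x\}^c)\le\omega(x)$ almost everywhere. It follows that $\mathcal E_P(g)\le2\int\omega\,(g-a)^2f$ for every $a$, and (B.5) gives $\mathcal E_P\le C\mathcal E_Q$.

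### B.3. The case $\sigma>\ell_1$

Here the first stage suffices. Write $\ell=\ell_1$. Since $l(x)\ge\sigma/3>\ell/3$, the long side of $x$ contains an interval $I(x)$ of length $\ell/3$ with endpoint $x$. Draw $X\sim f$ and $Y\sim P(X,\cdot)$. Given these, draw $W$ and $W'$ independently and uniformly on $I(X)$ and $I(Y)$.

The pairs $(X,W)$ and $(Y,W')$ have densities at most $3\mathrm e^A\{f(x)\wedge f(u)\}/\ell$. The density of $(W,W')$ at $(u,u')$ is at most
$$
\frac9{\ell^2}\int f(x)\,\mathbb 1\{u\in I(x)\}\,dx\le\frac{6\mathrm e^A}\ell f(u).
$$
Since $Y\sim f$, the same bound holds with $f(u')$. In each of the three pairs, the two points are less than $2\ell$ apart. Following the path $X,W,W',Y$ gives $\mathcal E_P\le C\mathcal E_{2\ell}$.

At the midpoint of a segment, $f$ is at least the smaller of its values at the ends. Splitting each step at its midpoint gives $\mathcal E_{2\ell}\le4\mathcal E_\ell\le4\mathcal E_Q$. This proves Theorem 3. ∎

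*Proof of Corollary 4.* Gaussian bounds around the mode show that $2/\sqrt L\le\sigma\le3/\sqrt m$ on every line. Thus $\sigma\le\ell_1$ and $\omega\equiv1$, and (B.5) reads $\mathrm{Var}_f(g)\le C\mathcal E_Q(g)$. On a line, $\mathrm{Var}_f$ is the Dirichlet form of $H$, and every Dirichlet form is at most $2\,\mathrm{Var}_f$. ∎

## Appendix C: Proof of Theorem 5

Since $\pi$ is even, (1) gives $r_j(-x,-z)=r_j(x,z)$ by induction. Fix $z$ and put $\rho_j(t)=r_j(-tz,z)$ for $t\in\mathbb R$. Then
$$
\rho_{j+1}(t)=[\rho_j(t)-\rho_j(\ell_j-t)]_+,\qquad F_j(0,z)=\rho_j(0)\wedge\rho_j(\ell_j).
$$
The function $\rho_1$ is even and nonincreasing on $[0,\infty)$. We show by induction on $j\ge1$ that $\rho_{j+1}$ is nonincreasing on $[0,\infty)$ and vanishes on $[\ell_j/2,\infty)$.

- On $[0,\ell_j/2]$, the function $\rho_j(t)-\rho_j(\ell_j-t)$ is nonincreasing.
- On $[\ell_j/2,\ell_j]$ it is nonpositive, since $0\le\ell_j-t\le t$.
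- For $t>\ell_j$ and $j=1$ it is nonpositive, since $|\ell_1-t|\le t$.
- For $t>\ell_j$ and $j\ge2$ we already have $\rho_j(t)=0$, since $\ell_j\ge\ell_{j-1}/2$.

This completes the induction. In particular $\rho_j(\ell_j)=0$ for $j\ge2$, which proves (i).

In (ii), the lower bound follows from (3) and $\mathcal E_Q\ge\mathcal E_{\ell_1}$. For the upper bound, take $T=1$, $Z=\xi$, and $\pi$ uniform on $[-\ell_K/2,\ell_K/2]$. From $0$, the kernel $M_{\ell_K}$ moves with probability $1/2$. By (i), $Q$ moves with probability $\ell_K/(2\ell_1)=\theta^{K-1}/2$. Lemma 9 concludes the proof. ∎

## Appendix D: Proof of Theorem 6

For $i<j$, (3) gives $\mathcal E_{\ell_i-\ell_j}\le2\mathcal E_{\ell_i}$. By Lemma 8, $\mathcal E_{\ell_j}\le\mathcal E_Q+12\sum_{i<j}\mathcal E_{\ell_i}$. Induction gives $\mathcal E_{\ell_j}\le13^{j-1}\mathcal E_Q$, which is the lower bound.

For the upper bound, take $T=1$, $Z=\xi$ and $\ell_1=1$. We surround a spike at the origin by thin intervals, placed so that a return to the spike at a late stage is always pre-empted by an earlier acceptance.

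*Step 1: choice of ratios.* Put $b=1/\theta$. For an integer $\nu\ge1$, let $\beta=b^\nu$ and $\gamma=(\beta-1)(\beta^2-1)$. We claim that if $\nu$ is large enough, depending only on $\theta$, then
$$
b^n-\beta^i+1\ne\gamma^k(\beta+1)^\iota \tag{D.1}
$$
for all integers $i\in\{1,2\}$, $n>i\nu$, $k\le12$ and $|\iota|\le1$.

For $k<0$, the right side is less than $1$ and the left side is greater than $1$. Let $0\le k\le12$. The left side divided by $b^n$ lies in $(1-\theta,1)$. The right side divided by $\beta^{3k+\iota}$ tends to $1$ as $\nu\to\infty$. Since $\theta<1-\theta$, the only integer power of $b$ in $[1-\theta,1]$ is $1$. For large $\nu$, equality in (D.1) thus forces $b^n=\beta^{3k+\iota}$.

In that case $3k+\iota>i$, so $k\ge1$, and $\beta$ solves
$$
X^{3k+\iota}-X^i+1=(X-1)^{2k}(X+1)^{k+\iota}.
$$
There are finitely many such polynomial equations, and each fails at $X=1$. They therefore all fail for large $\beta$. Fix $\nu$ such that (D.1) holds.

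*Step 2: the target.* Let $\eta=0.7$ and $a_n=\gamma^n\ell_K/2$. Let $N$ be the first index with $a_N>2$. Since $\gamma\le b^{3\nu}$, we have $N\ge(K-1)/(3\nu)$. For $0\le n\le N$, *block* $n$ consists of the three points
$$
a_n,\quad(1-\beta)a_n,\quad(1-\beta^2)a_n,\qquad\text{with heights}\quad\eta^n,\quad0.6\,\eta^n,\quad0.6\,\eta^n .
$$
For each such point $x_*$, let $\pi_0$ equal its height on the interval $\{x:|x/x_*-1|\le\epsilon\}$, and let $\pi_0=0$ elsewhere.

Choose $\epsilon<1/2$ so small that these intervals are disjoint and have the following property. If one of the finitely many factors $b^n-\beta^i+1$, with $i\in\{1,2\}$ and $i\nu<n<K$, maps a point of one interval into another interval, then it maps centre to centre.

The unnormalized target is $\pi=\pi_0+h_\tau\mathbb 1_{[-\tau,\tau]}$, where $\tau$ is small and $h_\tau$ gives the spike half of the mass. Normalization does not affect ratios of Dirichlet forms. Let $g=\mathbb 1_{[-\tau,\tau]}$.

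*Step 3: late stages are blocked.* Let $j>2\nu$, and suppose that $y=\ell_jz$, with $|z|<1$, lies in an interval of block $n$. Then $n<N$. For $p\in\{\nu,2\nu\}$, (A.1) gives
$$
r_{j-p}\big((1-b^p)y,z\big)\ge\pi_0\big((1-b^p)y\big)-\sum_{p<n'<j}\pi_0\big((b^{n'}-b^p+1)y\big). \tag{D.2}
$$
Two centres of the same sign whose blocks differ by $k$ have ratio $\gamma^k(\beta+1)^\iota$ with $|\iota|\le1$. By (D.1), the nonzero terms of the sum come from distinct intervals in blocks of index at least $n+13$. The sum is thus at most $2.2\,\eta^{n+13}/(1-\eta)<0.1\,\eta^n$.

By (A.1) again,
$$
r_j(y,-z)\le\Big[\pi_0(y)-\sum_{p\in\{\nu,2\nu\}}r_{j-p}\big((1-b^p)y,z\big)\Big]_+. \tag{D.3}
$$
If $y>0$, then $\pi_0(y)=\eta^n$ and both subtracted terms are at least $0.5\,\eta^n$. If $y<0$, then $\pi_0(y)=0.6\,\eta^n$ and one of the points $(1-b^p)y$ lies in the interval of $a_{n+1}$. The corresponding term is at least $0.6\,\eta^n$. In both cases $r_j(y,-z)=0$.

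*Step 4: conclusion.* The bounds (D.2) and (D.3) involve finitely many nonzero multiples of $z$. For almost every $z$, the function $\pi_0$ is constant near all of them. For small $\tau$, the same bounds therefore give $F_j(x,z)=0$ for all $|x|\le\tau$ and $j>2\nu$. Whenever the candidate lies outside the spike, we also have $F_j(x,z)\le\pi_0(x+\ell_jz)\le1$. By dominated convergence,
$$
\limsup_{\tau\to0}\frac{\mathcal E_Q(g)}{2\tau}\le\sum_{j\le2\nu}\mathbb E\,\pi_0(\ell_j\xi)\le C\epsilon\sum_{n<N}a_n\eta^n\le C'\epsilon\,\eta^N .
$$
The last step uses $\gamma\eta>1$ and $a_{N-1}\le2$, and the constants depend only on $\theta$. On the other hand, $h_\tau\ge1$ for small $\tau$, and the interval of $a_0$ alone gives
$$
\lim_{\tau\to0}\frac{\mathcal E_{\ell_K}(g)}{2\tau}=\mathbb E\,\pi_0(\ell_K\xi)\ge\frac\epsilon2 .
$$
Hence $\mathrm{eff}_K(\theta;\text{all})\le2C'\eta^{(K-1)/(3\nu)}$. ∎

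## Appendix E: Proof of Theorem 7

Given $Z=z$, Algorithm 2 moves to $y=x+\ell_jz$ with probability $\tilde F_j(x,z)/\pi(x)$, where
$$
\tilde F_j(x,z)=\Big[\pi(x)\wedge\pi(y)-\max_{i<j}\{\pi(x+\ell_iz)\vee\pi(y-\ell_iz)\}\Big]_+
$$
and an empty maximum is $0$. This expression is invariant under $(x,z)\mapsto(y,-z)$, so $\tilde Q$ is reversible and satisfies (2) with $\tilde F_j$. It also satisfies (A.2). Appendix B therefore applies unchanged, which proves (ii).

For (i), note that $\tilde F_j$ is the integral over $h>0$ of the same expression with $\pi$ replaced by $\mathbb 1\{\pi>h\}$. The same is true of $\pi(x)\wedge\pi(y)$. Each of these indicator functions is log-concave and integrable. Applying (ii) to them and integrating over $h$ gives $\mathcal E_{\tilde Q}\ge c(\theta)\mathcal E_{\ell_j}$.

Finally, $\{\pi>h\}$ is convex and contains $x$, so the condition $\pi(x+\ell_jZ)>h$ is monotone in $j$. Bisection carries out step (b), including the evaluation at $y$, with at most $\lceil\log_2(K+1)\rceil$ evaluations. The set also contains $y$, so in step (c) only $i=j-1$ needs to be checked. ∎

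## References

Andrieu, C., Lee, A. and Livingstone, S. (2020). A general perspective on the Metropolis-Hastings kernel. arXiv:2012.14881.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071. Numbering as in arXiv:2211.08959.

Bédard, M., Douc, R. and Moulines, E. (2014). Scaling analysis of delayed rejection MCMC methods. *Methodol. Comput. Appl. Probab.* **16** 811–838.

Biron-Lattes, M., Surjanovic, N., Syed, S., Campbell, T. and Bouchard-Côté, A. (2024). autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. In *Proceedings of AISTATS*.

Bobkov, S. G. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* **24** 35–48.

Bobkov, S. G. (2003). Spectral gap and concentration for some spherically symmetric probability measures. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1807** 37–43.

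Chewi, S., Gerber, P., Lu, C., Le Gouic, T. and Rigollet, P. (2022). The query complexity of sampling from strongly log-concave distributions in one dimension. In *Proceedings of COLT*.

Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* **3** 696–730.

Green, P. J. and Mira, A. (2001). Delayed rejection in reversible jump Metropolis-Hastings. *Biometrika* **88** 1035–1053.

Haario, H., Laine, M., Mira, A. and Saksman, E. (2006). DRAM: efficient adaptive MCMC. *Stat. Comput.* **16** 339–354.

Ledoux, M. (2004). Spectral gap, logarithmic Sobolev constant, and geometric bounds. *Surv. Differ. Geom.* **9** 219–240.

Modi, C., Barnett, A. and Carpenter, B. (2024). Delayed rejection Hamiltonian Monte Carlo for sampling multiscale distributions. *Bayesian Anal.* **19** 815–842.

Neal, R. M. (2003). Slice sampling. *Ann. Statist.* **31** 705–767.

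Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60** 607–612.

Pozza, F. and Zanella, G. (2025). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Rudolf, D. and Ullrich, M. (2018). Comparison of hit-and-run, slice sampler and random walk Metropolis. *J. Appl. Probab.* **55** 1186–1202.

Sherlock, C. and Lee, A. (2022). Variance bounding of delayed-acceptance kernels. arXiv:1706.02142.

Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.

Tierney, L. and Mira, A. (1999). Some adaptive Monte Carlo methods for Bayesian inference. *Stat. Med.* **18** 2507–2515.
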